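# A Short Consistency Proof for Density Modeling through Ultraspherical Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Mäkinen and Holmström fit a parametric density on $[-1,1]$ by matching its Chebyshev approximation to a Legendre series estimate truncated by Hart's rule. We give a short, elementary proof of their consistency theorem. The random truncation point is handled by one comparison with the largest admissible one, and the parameter by the triangle inequality. As in the original theorem, the parameter space is compact, the model is jointly continuous, and the true density is a non-polynomial member of the model with a unique parameter. Differentiability is no longer needed. For sample size $N$, the largest admissible truncation point may tend to infinity at any rate $o(N)$, in place of $o(\sqrt N)$.

## 1 Introduction

A large sample can be summarized by the first few coefficients of an orthogonal series density estimate, and a parametric model can then be fitted to this summary alone. Mäkinen and Holmström (2017) developed such a method as a smoothed version of the $L_2E$ estimator of Scott (2001). Their main theoretical result, Theorem 2.1, states that the fitted parameter is consistent.

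The general principle is familiar from minimum distance estimation (Wolfowitz, 1957; Beran, 1977). If a preliminary estimate is close to the truth, then so is the nearest member of a correctly specified model. Two features of the method keep this principle from applying at once. The length of the series is chosen from the data by the rule of Hart (1985), and the model is replaced by a Chebyshev approximation of the same random length.

The original proof, which is the only earlier one known to us, first follows Hart in showing that the selected length diverges. It deduces that the series estimate is consistent, proves uniform convergence of the fitting criterion, and applies the M-estimation theory of Pötscher and Prucha (1997). Data-driven series estimates can also be analyzed through oracle inequalities (e.g. Birgé and Massart, 1997; Arlot and Lerasle, 2016). These give finer information but rest on concentration inequalities.

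The proof given here uses only one property of the selected length: its Hart score is no larger than that of the maximal length. This bounds the distance between the two corresponding estimates by a sum of estimated variances, and consistency of the series estimate follows immediately. The length then needs no probabilistic analysis of its own, because a short series cannot be arbitrarily close to a density that is not a polynomial.

The ingredients have precedents. Comparison with the largest model is central to the estimator selection method of Lacour et al. (2017). The variance bound is standard for projection estimators (see Birgé, 2008). The treatment of the Chebyshev approximation is the mean convergence argument of Erdős and Turán (1937), which we give in full for the case needed. Our contribution is to combine these into a short proof that also needs fewer assumptions.

Section 2 defines the estimator and states the theorem. Section 3 compares the two proofs, and Section 4 is a summary. The entire argument consists of one lemma in Appendix A and the proof in Appendix B.

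## 2 The method

### 2.1 An outline of the setting

Let $X_1,\ldots,X_N$, $N\ge2$, be independent observations from a continuous density $f$ on $[-1,1]$. The data and the model are each turned into a polynomial, and the parameter is chosen to bring the two polynomials as close together as possible.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[-1,1]$, and $\|\cdot\|_\infty$ for the supremum norm. Besides elementary Hilbert space facts and Markov's inequality, we use only the Weierstrass theorem: *a continuous real function on a compact subset of a Euclidean space is a uniform limit of polynomials.* In particular, the Legendre polynomials are complete in $L^2[-1,1]$.

### 2.2 The non-parametric estimate

Let $e_m=\sqrt{m+1/2}\,P_m$, $m\ge0$, be the orthonormal Legendre polynomials, and put

$$
a_m=\langle f,e_m\rangle,\qquad
\hat a_m=\frac1N\sum_{i=1}^N e_m(X_i),\qquad
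v_m=\frac1{N(N-1)}\sum_{i=1}^N\bigl(e_m(X_i)-\hat a_m\bigr)^2 .
$$

Thus $\hat a_m$ is unbiased for $a_m$, and $v_m\ge0$ is unbiased for $\operatorname{Var}(\hat a_m)$. The $J$-term estimate and its Hart score are

$$
\hat f_J=\sum_{m=0}^{J-1}\hat a_me_m,\qquad
H(J)=\sum_{m=1}^{J-1}\bigl(2v_m-\hat a_m^2\bigr). \tag{1}
$$

These are formulas (12) and (11) of Mäkinen and Holmström (2017), written in the normalized basis. Given an integer $R(N)\ge2$, the cut-off $M$ is a minimizer of $H$ over $\{2,\ldots,R(N)\}$.

### 2.3 The parametric approximation

Let $T_m(\cos t)=\cos mt$ be the Chebyshev polynomials. For $J\ge1$, set $t_k=(2k+1)\pi/(2J)$ and $x_k=\cos t_k$, $k=0,\ldots,J-1$. The discrete cosine transform assigns to a continuous function $g$ the polynomial

$$
I_Jg=\sum_{m=0}^{J-1}c_m(g)T_m,\qquad
c_m(g)=\frac{2-\delta_{m0}}{J}\sum_{k=0}^{J-1}g(x_k)T_m(x_k). \tag{2}
$$

A model density $f_\theta=f(\cdot|\theta)$ is represented by $I_Mf_\theta$, which Mäkinen and Holmström denote by $f(\cdot|\theta,M)$.

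### 2.4 The estimator and its consistency

The estimator $\hat\theta_N$ is a minimizer over the parameter space $\Theta$ of

$$
\|I_Mf_\theta-\hat f_M\|^2. \tag{3}
$$

This is criterion (18) of Mäkinen and Holmström (2017). They evaluate it by rewriting $I_Mf_\theta$ in the Legendre basis, which does not change its value. Under the assumptions below, (3) is continuous in $\theta$, so a minimizer exists.

**Theorem 2.1.** *Let $\Theta\subset\mathbb R^p$ be compact, and let $f_\theta$, $\theta\in\Theta$, be probability densities on $[-1,1]$ such that $(x,\theta)\mapsto f_\theta(x)$ is continuous. Suppose that $f=f_{\theta_0}$ for exactly one $\theta_0\in\Theta$ and that $f$ is not a polynomial. If $R(N)\to\infty$ and $R(N)=o(N)$, then $\hat\theta_N\to\theta_0$ in probability as $N\to\infty$.*

The original theorem is the special case in which, in addition, $\partial f_\theta(x)/\partial x$ is jointly continuous and $R(N)=o(\sqrt N)$.

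## 3 Comparison with the original proof

The table shows what becomes of each stage of the original argument.

| Stage | Mäkinen and Holmström (2017) | Present proof |
|---|---|---|
| Random cut-off | Divergence of $M$ by the strong law of large numbers, then a bias–variance split at $M$ | The single inequality $H(M)\le H(R(N))$ |
| Variance | The bound $\lVert P_m\rVert_\infty\le1$, derived there from connection coefficients | $\int e_m^2f\le\lVert f\rVert_\infty$ |
| Model approximation | A derivative estimate quoted from DeVore and Lorentz (1993) | The Weierstrass theorem and Lemma A.1 |
| Parameter | Uniform convergence of the squared criterion, measurability of a supremum, and an M-estimation lemma | The triangle inequality |

The change in the second row removes the restriction $R(N)=o(\sqrt N)$, and the change in the third removes differentiability.

Lemma A.1 also supplies a step that the original proof passes over. That proof uses $\|I_Mf_\theta\|\le\|f_\theta\|$, which is true for a Legendre partial sum but can fail for (2). For example, the density $g(x)=\frac{15}4x^2(1-x^2)$ has $I_2g\equiv15/16$, so

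$$
\|I_2g\|^2=\frac{225}{128}>\frac57=\|g\|^2.
$$

Our proof treats (2) as defined. By the remark in Appendix A, it also applies if $I_J$ is taken to be a Legendre or Chebyshev partial sum.

## 4 Summary

Consistency under the assumptions of Theorem 2.1 comes down to three facts:

- The estimate selected by Hart's rule is close to the longest admissible estimate, and hence to $f$.
- A polynomial close enough to the non-polynomial $f$ must have high degree.
- At high degree, the Chebyshev approximation is accurate in $L^2$ for the whole model at once.

Only the first of these involves probability.

## A Chebyshev approximation

The following lemma and its proof are classical (Erdős and Turán, 1937).

**Lemma A.1.** *If $g$ is continuous on $[-1,1]$ and $q$ is a polynomial of degree less than $J$, then*

$$
\|I_Jg-g\|\le4\|g-q\|_\infty .
$$

*Proof.* For $0<j<2J$ we have $\sum_kT_j(x_k)=0$, because

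$$
2\sin\frac{j\pi}{2J}\,\sum_{k=0}^{J-1}\cos jt_k
=\sum_{k=0}^{J-1}\Bigl(\sin\frac{j(k+1)\pi}J-\sin\frac{jk\pi}J\Bigr)=0 .
$$

Hence $\frac\pi J\sum_kr(x_k)=\int_0^\pi r(\cos t)\,dt$ for $r=T_0,\ldots,T_{2J-1}$, and so for every polynomial $r$ of degree less than $2J$. Writing $[u,w]=\frac\pi J\sum_ku(x_k)w(x_k)$, we obtain

$$
[u,w]=\int_0^\pi u(\cos t)\,w(\cos t)\,dt \tag{4}
$$

for polynomials $u,w$ of degree less than $J$.

By (4), $T_0,\ldots,T_{J-1}$ are orthogonal for $[\cdot,\cdot]$, and $c_m(h)=[h,T_m]/[T_m,T_m]$ for every continuous $h$. Thus $I_J$ is the orthogonal projection onto their span with respect to $[\cdot,\cdot]$. In particular $I_Jq=q$, and by (4) and Bessel's inequality,

$$
\|I_Jh\|^2=\int_0^\pi (I_Jh)(\cos t)^2\sin t\,dt\le[I_Jh,I_Jh]\le[h,h]\le\pi\|h\|_\infty^2 .
$$

Taking $h=g-q$ gives $\|I_Jg-g\|=\|I_Jh-h\|\le(\sqrt\pi+\sqrt2)\|h\|_\infty\le4\|h\|_\infty$. □

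*Remark.* The lemma is immediate if $I_Jg$ is replaced by the $J$-term Legendre or Chebyshev partial sum of $g$. Each is a best mean square approximation for a weight, $1$ or $(1-x^2)^{-1/2}$, that is at least $1$ and has integral at most $\pi$.

## B Proof of Theorem 2.1

*Proof.* Write $R=R(N)$, $\hat\theta=\hat\theta_N$ and $D=\|\hat f_M-f\|$.

*Step 1: $\mathbb E D^2\to0$.* By (1), the inequality $H(M)\le H(R)$ gives

$$
\|\hat f_M-\hat f_R\|^2=\sum_{M\le m<R}\hat a_m^2\le2\sum_{m<R}v_m .
$$

Since $D^2\le2\|\hat f_M-\hat f_R\|^2+2\|\hat f_R-f\|^2$, Parseval's identity yields

$$
D^2\le4\sum_{m<R}v_m+2\sum_{m<R}(\hat a_m-a_m)^2+2\sum_{m\ge R}a_m^2 . \tag{5}
$$

The right side does not involve $M$. Moreover,

$$
\mathbb Ev_m=\mathbb E(\hat a_m-a_m)^2\le\frac1N\int_{-1}^1e_m(x)^2f(x)\,dx\le\frac{\|f\|_\infty}N .
$$

As $R/N\to0$, $R\to\infty$ and $\sum_m a_m^2=\|f\|^2<\infty$, it follows that

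$$
\mathbb ED^2\le\frac{6\|f\|_\infty R}N+2\sum_{m\ge R}a_m^2\longrightarrow0 . \tag{6}
$$

*Step 2: if $D$ is small, then $\hat\theta$ is close to $\theta_0$.* Fix $\varepsilon>0$. The continuous function $\theta\mapsto\|f_\theta-f\|$ has no zero on the compact set $\{\theta\in\Theta:|\theta-\theta_0|\ge\varepsilon\}$. Hence there is an $\eta>0$ such that

$$
\|f_\theta-f\|<10\eta\quad\Longrightarrow\quad|\theta-\theta_0|<\varepsilon . \tag{7}
$$

By the Weierstrass theorem, there is a polynomial $Q(x,\theta)$ with $|f_\theta(x)-Q(x,\theta)|\le\eta$ on $[-1,1]\times\Theta$. Since $f$ is not a polynomial, $a_l\ne0$ for some $l\ge\deg Q$. Put $\delta=\min(\eta,|a_l|)$. This positive number depends on neither $N$ nor the data.

Suppose that $D<\delta$. Then $M>l$, since otherwise $\hat f_M$ would be orthogonal to $e_l$ and $D\ge|\langle f-\hat f_M,e_l\rangle|=|a_l|$. Lemma A.1 therefore applies with $J=M$ and $q=Q(\cdot,\theta)$, giving

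$$
\|I_Mf_\theta-f_\theta\|\le4\eta\qquad\text{for all }\theta\in\Theta .
$$

Because $\hat\theta$ minimizes (3) and $f=f_{\theta_0}$,

$$
\begin{aligned}
\|f_{\hat\theta}-f\|
&\le4\eta+\|I_Mf_{\hat\theta}-\hat f_M\|+D\\
&\le4\eta+\|I_Mf_{\theta_0}-\hat f_M\|+D\\
&\le8\eta+2D<10\eta .
\end{aligned}
$$

So $|\hat\theta-\theta_0|<\varepsilon$ by (7).

Finally, Markov's inequality and (6) give

$$
\mathbb P\bigl(|\hat\theta_N-\theta_0|\ge\varepsilon\bigr)\le\mathbb P(D\ge\delta)\le\delta^{-2}\,\mathbb ED^2\longrightarrow0 . \qquad\square
$$

*Remark.* Ties in the choice of $M$ and $\hat\theta_N$ may be broken in any way. The event $|\hat\theta_N-\theta_0|\ge\varepsilon$ is always contained in the measurable event that the right side of (5) is at least $\delta^2$. The conclusion therefore holds, in outer probability, even for non-measurable choices.

*Remark.* The extension to non-identifiable models noted by Mäkinen and Holmström needs no further argument. Suppose that $\Theta_0=\{\theta\in\Theta:f_\theta=f\}$ is merely non-empty and that the other assumptions hold. Take any $\theta_0\in\Theta_0$ and replace $|\theta-\theta_0|$ by $\operatorname{dist}(\theta,\Theta_0)$ in Step 2. This gives $\operatorname{dist}(\hat\theta_N,\Theta_0)\to0$ in probability.
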